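# Limits of Weighted Linear Bandits: The Price of Ignoring Rejected Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear bandits whose action sets may depend on past rewards and whose parameter may drift. D-LinUCB, like LinUCB and its sliding-window version, is deterministic and learns only from the actions it has played. We show that for every policy with these two properties, choosing between two actions is as hard as choosing among arbitrarily many. The worst-case regret is at least of order $d\sqrt{T\log T}+d^{2/3}B^{1/3}T^{2/3}$, where $d$ is the dimension, $T$ the horizon and $B$ the variation budget. In slowly-varying environments, this is $\sqrt d$ times the minimax regret with two actions. Deterministic policies that keep only the unweighted least-squares statistics lose more: they suffer $\Omega(d\sqrt T\log T)$, so the classical bound for LinUCB is optimal in that class. We then remove the barrier by discounting only along the actions on offer, including the rejected ones. The resulting algorithm is deterministic, optimistic and recursive. With two actions, it is minimax optimal up to a constant factor in stationary and slowly-varying environments.

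## 1 Introduction

Many linear bandit algorithms follow one recipe. They regress the observed rewards on the played actions, add an exploration bonus, and pick the action with the highest score. When the environment changes, the regression is weighted in favor of recent data. The D-LinUCB algorithm of Russac, Vernade and Cappé [15] does this with exponential weights, which allow a recursive implementation. It was designed to reach the dynamic regret $d^{2/3}B^{1/3}T^{2/3}$, the lower bound for rich action sets [5].

In many applications, however, each round involves only a few actions described by many features. Smaller regret is then possible, and it is natural to ask whether better weights, a sharper confidence set or another bonus would achieve it.

Our first contribution is a negative answer that covers all such modifications at once. We prove a lower bound, with two actions per round, for every deterministic policy that learns only from its played actions and their rewards. A second, larger bound applies to policies that summarize these data by unweighted or sliding-window least-squares statistics.

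Our second contribution identifies what is missing. Randomization and extra storage are both unnecessary: it is enough to let the rejected actions influence *what is forgotten*. We propose Dir-LinUCB, which discounts the design matrix only on the span of the current action set.

Together with the analysis of LinUCB in [1], this determines the best worst-case regret with two actions in three classes of policies. The entries below are tight up to universal constants, under the conditions of Theorems 1 and 2.

| Class of policies | Stationary regret | Added cost of slow drift |
|---|---|---|
| Deterministic, using unweighted least-squares statistics | $d\sqrt T\log T$ | not studied |
| Deterministic, using all played actions and rewards | $d\sqrt{T\log T}$ | $d^{2/3}B^{1/3}T^{2/3}$ |
| Unrestricted (attained by Dir-LinUCB) | $\sqrt{dT\log T}$ | $d^{1/6}B^{1/3}T^{2/3}$ |

Section 2 states the lower bounds, Section 3 presents and analyzes the algorithm, and Section 4 discusses the scope of the results. Complete proofs are in the appendix.

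### 1.1 Model and Notations

We use the model of [15] with all scale parameters equal to one. At each round $t\le T$, the learner

- is shown a finite nonempty subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$;
- selects $A_t\in\mathcal A_t$ and observes $X_t=\langle A_t,\theta_t^\star\rangle+\eta_t$.

The parameters are fixed in advance and satisfy $\|\theta_t^\star\|_2\le1$. As in [1, 7, 10], the set $\mathcal A_t$ may depend on past observations. The noise $\eta_t$ is 1-subgaussian conditionally on $\mathcal F_{t-1}$, which contains everything up to and including the choice of $A_t$. The dynamic regret is

$$R_T=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-A_t,\theta_t^\star\rangle .$$

Let $\mathcal E(K,B)$ be the set of environments with $|\mathcal A_t|\le K$ and $\|\theta^\star_{t+1}-\theta^\star_t\|_2\le B/T$ for all $t$. These environments are *slowly-varying*, and $B=0$ is the stationary case. Their total variation is at most $B$, so our lower bounds also hold under the variation budget of [15]. All rates are expressed through

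$$\Lambda=d\log(1+T/d)+d^{1/3}B^{2/3}T^{1/3}.$$

We call a policy **on-path** if there are deterministic measurable maps $\pi_t$ such that

$$A_t=\pi_t(A_1,X_1,\dots,A_{t-1},X_{t-1};\mathcal A_t).$$

Such a policy sees the current action set and its whole trajectory, but not the actions it rejected earlier. LinUCB, D-LinUCB, SW-LinUCB [5] and the variants of [18, 22] are on-path. They remain so with any weights, regularization, bonus or restart rule computed from the trajectory.

An on-path policy is an **$\ell$-window policy** if $\pi_t$ uses the trajectory only through

$$\sum_{s=\max(1,t-\ell)}^{t-1}A_sA_s^\top\qquad\text{and}\qquad\sum_{s=\max(1,t-\ell)}^{t-1}A_sX_s .$$

For $\ell=T$, these are the usual least-squares statistics. All policies may know $d$, $T$ and $B$. We write $\|x\|_M^2=x^\top Mx$, and $c,T_0$ denote positive universal constants.

### 1.2 Related Work

Variation budgets for bandits go back to [3], and linear models were treated in [5, 15]. The bias analysis in those two works has a gap [17, 22]. The repaired guarantee for discounting is $\widetilde O(d^{3/4}B^{1/4}T^{3/4})$ [18]. Wu [19] showed that the deviation inequality of [15] holds at fixed times but not uniformly in time. Our proofs use neither statement. Hu et al. [8] analyze drift through reductions to misspecified models, and also give lower bounds for finitely many actions.

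In stationary environments, LinUCB has regret $O(d\sqrt T\log T)$ [1]. Li, Wang and Zhou [14] prove a lower bound of order $\sqrt{dT\log K\log T}$ for $K\le2^{d/2}$ and large $T$. For small $K$, deterministic algorithms reach $\widetilde O(\sqrt{dT})$ if the action sets are fixed in advance [2, 6, 14] or drawn independently [20].

For adaptive action sets, the algorithms we know of that improve on $d\sqrt T$ are randomized. SquareCB [7] and Feel-Good Thompson sampling [21] achieve $O(\sqrt{dKT\log T})$, and the latter tilts its posterior using past action sets. Jin [10] shows that the minimax rate for $2\le K\le d$ is $K^{1/4}\sqrt{dT}$ up to logarithms, with a randomized algorithm that is not polynomial-time. To our knowledge, neither of our two restricted lower bounds was known, nor was a deterministic algorithm with regret $\widetilde O(\sqrt{dT})$ for adaptive pairs of actions.

Our lower bounds borrow several ideas:

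- The hard parameters in Theorem 1 combine the stages of [14] with the blocks of [3, 5].
- A good action hidden among identically distributed ones appears in [10]. The exchangeability of a parameter and its posterior sample is the basis of [16].
- The accumulation of self-normalized error in the plane (Lemma 5) follows the idea of [4]; see also [12, 13].

The new ingredients are the withdrawal argument of Lemma 1 and the two indistinguishable subspaces of Appendix C.

On the algorithmic side, directional forgetting is classical in system identification [11]. There it is applied along the regressor just observed, to keep the covariance from growing elsewhere. We also apply it along unplayed actions, precisely to make their variance grow. The quadratic bonus appears in reward-biased estimation [9], and drift is handled by the prediction step of a Kalman filter.

## 2 Lower Bounds for Weighted Linear Bandits

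Our main result is part (a) of the following theorem. Part (b) is a variant of known bounds [8, 14], and serves as the benchmark.

**Theorem 1.** *Let $d\ge2$, $T\ge\max(T_0,d^4)$ and $0\le B\le T/d^2$.*

*(a) For every on-path policy, there is an environment in $\mathcal E(2,B)$ such that*

$$\mathbb E[R_T]\ge c\sqrt{dT\Lambda}.$$

*(b) For every policy, possibly randomized, there is an environment in $\mathcal E(2,B)$ such that $\mathbb E[R_T]\ge c\sqrt{T\Lambda}$.*

*In both cases the noise is i.i.d. standard Gaussian.*

The proof is in Appendix A. For part (a), the environment privately runs Thompson sampling on a hypercube with $2^{d-1}$ actions. At each round it pairs the sampled action with the optimal one. Given the trajectory, the two are exchangeable, so the policy prefers the worse one half of the time.

Since the policy is deterministic, the environment knows its preference in advance. It shows both actions when the policy would err, and withdraws the optimal action otherwise. The sampled action is played either way, so the trajectory carries no trace of the withdrawal. The policy therefore pays the regret of the hypercube problem while never seeing more than two actions.

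Compressing the trajectory into unweighted statistics costs a further factor.

**Theorem 2.** *Let $d\ge5$ and $\max(T_0,d^{16})\le\ell\le T$. For every $\ell$-window policy, there is an environment in $\mathcal E(2,0)$, with i.i.d. standard Gaussian noise, such that*

$$\mathbb E[R_T]\ge c\,\frac{d\,T\log\ell}{\sqrt\ell}.$$

*In particular, every deterministic policy based on the unweighted least-squares statistics has worst-case regret at least $c\,d\sqrt T\log T$.*

For $\ell=T$, this matches the bound of [1] for LinUCB. For general $\ell$ with $\log T=O(d\log\ell)$, it matches the stochastic term in the bound for SW-LinUCB in [15, Theorem 3]. The logarithms in those bounds thus cannot be reduced by any deterministic use of the same statistics.

The proof, in Appendix C, uses two subspaces. In one, the environment inflates the squared self-normalized error to order $d\log T$ and then stops sampling. In the other, it keeps supplying actions of squared width of order $d\log T/T$. The unweighted statistics do not record when the data were collected. After a random rescaling, they no longer reveal which subspace is which.

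## 3 Directional Discounting for Non-stationary Linear Bandits

By Theorem 1, a deterministic policy can be optimal for small action sets only if it uses the actions it rejects. We now show that they need only enter the discounting step.

### 3.1 The Dir-LinUCB Algorithm

Multiplying the design matrix by $\gamma$ removes a fraction $1-\gamma$ of the accumulated error in every direction. It also adds $\log(1/\gamma)$ per direction to the log-determinant term that measures the cost of exploration. D-LinUCB pays this cost in all $d$ directions, although the current decision involves only those spanned by $\mathcal A_t$.

Let $F_t$ be a subspace containing $\mathcal A_t$. By default, $F_t=\operatorname{span}(\mathcal A_t)$. If the columns of $U$ form a basis of $F_t$, define

$$D_t=U\,(U^\top V_{t-1}^{-1}U)^{-1}U^\top ,$$

with $D_t=0$ when $F_t=\{0\}$. This is the part of the design matrix $V_{t-1}$ that concerns the rewards of actions in $F_t$. We discount only this part.

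> **Algorithm 1: Dir-LinUCB**
>
> **Input:** discount factor $\gamma\in(0,1)$, drift parameter $q\ge0$.
>
> **Initialization:** $\hat\theta_0=0$, $V_0=I_d$, $\alpha=(1-\gamma)^{-1/2}$.
>
> **For** $t\ge1$:
>
> 1. Receive $\mathcal A_t$ and play $A_t\in\arg\max_{a\in\mathcal A_t}\ \langle a,\hat\theta_{t-1}\rangle+\alpha\|a\|^2_{V_{t-1}^{-1}}$, breaking ties by a fixed rule. Observe $X_t$.
> 2. Discount: $P_t=V_{t-1}-(1-\gamma)D_t$.
> 3. Update: $W_t=P_t+A_tA_t^\top$ and $\hat\theta_t=\hat\theta_{t-1}+W_t^{-1}A_t\,(X_t-\langle A_t,\hat\theta_{t-1}\rangle)$.
> 4. Allow for drift: $V_t=(W_t^{-1}+qI_d)^{-1}$.

Step 2 is equivalent to $P_t^{-1}=V_{t-1}^{-1}+(\gamma^{-1}-1)V_{t-1}^{-1}D_tV_{t-1}^{-1}$. The algorithm can therefore store just $\hat\theta_t$ and $V_t^{-1}$, and a round with $K$ actions takes $O(Kd^2)$ operations.

If one takes $F_t=\mathbb R^d$ instead, step 2 becomes ordinary discounting, $P_t=\gamma V_{t-1}$, and the policy is on-path. The analysis covers both choices.

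### 3.2 Analysis

Define

$$Z_t=\sup_{a\in F_t\setminus\{0\}}\frac{\langle a,\hat\theta_{t-1}-\theta_t^\star\rangle^2}{\|a\|^2_{V_{t-1}^{-1}}},\qquad g_t=\log\bigl(1+\|A_t\|^2_{P_t^{-1}}\bigr),\qquad Q_t=\sum_{s<t}\|\theta^\star_{s+1}-\theta^\star_s\|_2^2,$$

with $Z_t=0$ if $F_t=\{0\}$. Thus $Z_t$ is the smallest squared confidence radius that is valid on $F_t$ at round $t$. We allow $q=0$ only in stationary environments, and then read $Q_t/q$ as $0$.

The following inequality controls the sum of these squared radii.

**Theorem 3.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,*

$$\|\hat\theta_t-\theta_t^\star\|_{W_t}^2+(1-\gamma)\sum_{s=1}^tZ_s\le1+\sum_{s=1}^tg_s+\frac{Q_t}{q}+2\log\frac1\delta .$$

The proof applies the method of mixtures of [1] one round at a time, along a recursion in the style of [12]. Individual values of $Z_t$ may be large. The quadratic bonus tolerates this, because it makes the regret depend on them only through their sum.

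**Theorem 4.** *Assume that $T\ge d$ and that $\dim F_t\le r$ for all $t$, where $r\ge1$. Let*

$$G=d\log(1+T/d)+rT\log(1/\gamma)+T\sqrt{2dq}.$$

*Then, with probability at least $1-\delta$,*

$$R_T\le\frac1{\sqrt{1-\gamma}}\left(\frac72\,G+\frac12+\frac{Q_T}{2q}+\log\frac1\delta\right).$$

The gain comes from the term $rT\log(1/\gamma)$, which replaces the term $dT\log(1/\gamma)$ in the analysis of D-LinUCB.

**Corollary 1.** *Assume in addition that $Q_T\le B^2/T$, as holds in $\mathcal E(K,B)$. With*

$$q=d^{-1/3}(B/T)^{4/3}\qquad\text{and}\qquad1-\gamma=\min\{1/2,\ \Lambda/(rT)\},$$

*Dir-LinUCB satisfies $\mathbb E[R_T]\le14\sqrt{rT\Lambda}$.*

With two actions we may take $r=2$, which matches Theorem 1(b). With $F_t=\mathbb R^d$ and $r=d$, the policy is on-path and matches Theorem 1(a). Both parts of Theorem 1 are therefore tight. For deterministic policies, ignoring the rejected actions costs a factor of exactly $\sqrt d$, up to constants.

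## 4 Discussion

The lower bounds of Theorems 1(a) and 2 rely on action sets that react to past rewards and on the policy being deterministic. They make no claim about action sets fixed in advance, and randomized policies escape them [7]. We have not optimized $T_0$ or the powers of $d$ in their conditions.

Corollary 1 requires slow drift, in the sense that $Q_T\le B^2/T$. It does not give a $T^{2/3}$ rate under a general variation budget with abrupt changes, and its tuning uses $B$ and $T$.

Dir-LinUCB is optimal when $K$ is bounded. For growing $K\le d$, its stationary guarantee scales as $\sqrt K$, like that of SquareCB, whereas the optimal dependence is $K^{1/4}$ up to logarithms [10].

# Appendix

Auxiliary notation is local to each section.

## A Lower Bounds for Weighted Linear Bandits

### A.1 Preliminary results

A *scenario* is a random sequence $(\theta_t^\star,a_t,a_t^\star,X_t)_{t\le T}$ built from a random seed and from i.i.d. standard Gaussian variables $\eta_t$ independent of the seed. The parameters are functions of the seed. The vectors $a_t,a_t^\star$ lie in the unit ball and are functions of the seed and of $X_1,\dots,X_{t-1}$. Finally, $X_t=\langle a_t,\theta_t^\star\rangle+\eta_t$. A scenario does not refer to any policy.

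**Lemma 1 (Withdrawal).** *Given a scenario and an on-path policy $\pi$, let*

$$\mathcal M_t=\bigl\{\pi_t(a_1,X_1,\dots,a_{t-1},X_{t-1};\{a_t,a_t^\star\})=a_t\bigr\}.$$

*There is an environment with at most two actions per round, whose parameters are a realization of $(\theta_t^\star)$, in which the expected regret of $\pi$ is at least*

$$\sum_{t=1}^T\mathbb E\bigl[\mathbf 1_{\mathcal M_t}\,\langle a_t^\star-a_t,\theta_t^\star\rangle_+\bigr].\tag{1}$$

*Proof.* Offer $\{a_t,a_t^\star\}$ on $\mathcal M_t$, and $\{a_t\}$ otherwise. By induction, $A_t=a_t$ for all $t$. The expected regret, averaged over the seed, therefore equals (1). Fix a value of the seed for which the expected regret is at least this average. The parameters are then deterministic, and each action set is a function of past rewards. ∎

### A.2 Proof of Theorem 1

Let $k=d-1$ and write $\mathbb R^d=\mathbb R\times\mathbb R^k$. We use $J$ consecutive blocks of $n$ rounds, where $n$ is a multiple of $4k$ and $T/2\le nJ\le T$. In any remaining rounds, the only action is $0$ and the parameter stays constant. Put

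$$\Delta=\sqrt{k/(8n)},$$

and draw $\omega^1,\dots,\omega^J$ independently and uniformly from $\{-1,1\}^k$.

**First step: Construction of the parameters.** For each block $j$, we define an injective linear map $\phi_j:\mathbb R^k\to\mathbb R^d$ of norm at most one, which depends only on $\omega^1,\dots,\omega^{j-1}$. The maps and the parameters will have three properties.

- **(P1)** For $t$ in block $j$, $\langle\phi_j(x),\theta_t^\star\rangle=\langle x,\mu_t\rangle$, where $\mu_t=\Delta\sum_{l\ge j}\beta_{t,l}\,\omega^l$ with deterministic $\beta_{t,l}\in[0,4^{j-l}]$.
- **(P2)** There is a fixed set of at least $T/4$ *active* rounds. For an active round $t$ of block $j$, $\omega^j_i\mu_{t,i}\ge\Delta/2$ for all $i$.
- **(P3)** $\Delta^2\ge c\Lambda/T$.

*Stationary construction.* Take $J=\lfloor\frac18\log_4T\rfloor$ and $n=4k\lfloor T/(4kJ)\rfloor$. Since $k\le T^{1/4}$, we have $T/2\le nJ\le T$ for $T\ge T_0$. Define

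$$m_j=2\Delta\sum_{l<j}4^{J-l}\omega^l,\qquad\theta^\star=(\tfrac12,\ m_{J+1}),\qquad\phi_j(x)=\tfrac12\,4^{j-J}\bigl(-2\langle x,m_j\rangle,\ x\bigr).$$

For $T\ge T_0$,

$$\|m_j\|_2\le4^Jk/\sqrt n\le T^{-1/8}\sqrt{2J}\le\tfrac12 .$$

Hence $\theta^\star$ and $\phi_j$ have norm at most one. Property (P1) holds with $\beta_{t,l}=4^{j-l}$. Every round of every block is active, because $1-\sum_{i\ge1}4^{-i}=2/3$. Moreover,

$$\Delta^2\ge\frac{kJ}{8T}\ge c\,\frac{d\log(1+T/d)}T .$$

*Drifting construction.* Suppose that $B>0$. The condition $B\le T/d^2$ gives $(kT/B)^{2/3}\ge k^2$. Let $n$ be the smallest multiple of $4k$ that is at least $(kT/B)^{2/3}$, so that $n\le5(kT/B)^{2/3}$.

If $n>T$, then $d^{1/3}B^{2/3}T^{1/3}\le5d$, and the stationary construction already satisfies (P3). Otherwise, take $J=\lfloor T/n\rfloor$ and $\phi_j(x)=(0,x)$. In the $u$-th round of block $j$, set

$$\theta_t^\star=(0,\mu_t),\qquad\mu_t=\frac{2\min(u,n-u)}n\,\Delta\,\omega^j .$$

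Then $\|\theta_t^\star\|_2\le k/\sqrt{8n}\le1$. Each increment, including those between blocks, has norm at most $2\Delta\sqrt k/n\le kn^{-3/2}\le B/T$. Property (P1) is immediate, and the rounds with $n/4\le u\le3n/4$ give (P2). Finally,

$$\Delta^2\ge\tfrac1{40}\,k^{1/3}(B/T)^{2/3}.$$

The construction with the larger $\Delta$ satisfies (P3), and we use it from now on.

**Second step: The signs are hard to learn.** Consider a procedure that, at round $t$ of block $j$, draws a unit vector $x_t\in\mathbb R^k$ from a distribution determined by

$$\mathcal H_t=(\omega^1,\dots,\omega^{j-1},\ x_1,X_1,\dots,x_{t-1},X_{t-1}),$$

and then observes $X_t=\langle x_t,\mu_t\rangle+\eta_t$. Assume that for every $i$, the sum of $x_{t,i}^2$ over each block is at most $n/k$. We claim that for every $t$ in block $j$ and every $i$,

$$\mathbb P(\omega_i^jx_{t,i}\le0)\ge\tfrac14 .\tag{2}$$

Fix all signs except $\omega^j_i$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $(x_1,X_1,\dots,X_{t-1},x_t)$ under its two values. The sampling rules up to round $t$ are the same under both laws. By (P1), the two reward means at a round $s$ of block $l\le j$ differ by at most $2\Delta4^{l-j}|x_{s,i}|$. The chain rule gives

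$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac12\sum_{l\le j}(2\Delta4^{l-j})^2\,\frac nk\le\frac4{15}.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb P_+(x_{t,i}\le0)+\mathbb P_-(x_{t,i}\ge0)\ge1/2$, which proves (2).

**Third step: Arbitrary policies.** At round $t$ of block $j$, offer $\{\phi_j(e_i),-\phi_j(e_i)\}$, where $e_i$ cycles through the canonical basis of $\mathbb R^k$. Conditionally on its internal randomness, a policy defines a procedure as in the second step, with $x_t=\pm e_i$.

By (2) and (P2), each active round has expected regret at least $\Delta/4$. Some realization of the signs therefore gives $\mathbb E[R_T]\ge T\Delta/16$. With (P3), this proves (b).

**Final step: On-path policies.** Define a scenario by induction on $t$. At round $t$ of block $j$, use fresh randomness to draw $\omega'_t$ from the conditional law of $\omega^j$ given $\mathcal H_t$. Set

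$$x_t=\omega_t'/\sqrt k,\qquad a_t=\phi_j(\omega_t')/\sqrt k,\qquad a_t^\star=\phi_j(\omega^j)/\sqrt k .$$

Let $h_t$ be the Hamming distance between $\omega'_t$ and $\omega^j$. The second step applies to $(x_t)$, so $\mathbb E[h_t]\ge k/4$.

Given $\mathcal H_t$, the vectors $\omega'_t$ and $\omega^j$ are i.i.d., while $\phi_j$ and the past trajectory are fixed. Exchanging the two vectors leaves $h_t$ and the set $\{a_t,a_t^\star\}$ unchanged, and so leaves the policy's choice unchanged. When $h_t>0$ the two actions are distinct, so the exchange maps $\mathcal M_t$ to its complement. Therefore

$$\mathbb E[\mathbf 1_{\mathcal M_t}h_t]=\tfrac12\,\mathbb E[h_t]\ge k/8 .$$

On an active round, (P2) gives $\langle a_t^\star-a_t,\theta_t^\star\rangle\ge\Delta h_t/\sqrt k$. Lemma 1 now provides an environment with $\mathbb E[R_T]\ge T\Delta\sqrt k/32$. With (P3), this proves (a). ∎

## B Dir-LinUCB Analysis

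### B.1 Preliminary results

Write $e_t=\hat\theta_{t-1}-\theta_t^\star$.

**Lemma 2.** *For all $t$,*

$$0\prec P_t\preceq V_{t-1},\qquad\det P_t=\gamma^{\dim F_t}\det V_{t-1},\qquad\|e_t\|^2_{P_t}=\|e_t\|^2_{V_{t-1}}-(1-\gamma)Z_t .$$

*Proof.* Write $V=V_{t-1}$, which is positive definite by induction. Let $\Pi$ be the orthogonal projector onto $V^{-1/2}F_t$. Then $D_t=V^{1/2}\Pi V^{1/2}$, so

$$P_t=V^{1/2}\bigl(I_d-(1-\gamma)\Pi\bigr)V^{1/2}.$$

This gives the first two claims. Substituting $y=V^{-1/2}a$ in the definition of $Z_t$ gives $Z_t=\|\Pi V^{1/2}e_t\|_2^2=e_t^\top D_te_t$, which is the third. ∎

**Lemma 3.** *Let $P\succ0$, $a,e\in\mathbb R^d$ and $W=P+aa^\top$. If $\eta$ is 1-subgaussian, then*

$$\mathbb E\exp\Bigl(\tfrac12\|Pe+a\eta\|^2_{W^{-1}}\Bigr)\le\sqrt{1+\|a\|^2_{P^{-1}}}\ \exp\Bigl(\tfrac12\|e\|_P^2\Bigr).$$

*Proof.* For every $x\in\mathbb R^d$, subgaussianity gives

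$$\mathbb E\exp\bigl(x^\top(Pe+a\eta)-\tfrac12\|x\|_W^2\bigr)\le\exp\bigl(x^\top Pe-\tfrac12\|x\|_P^2\bigr).$$

Integrate both sides over $x$, using

$$\int\exp\bigl(x^\top s-\tfrac12\|x\|_M^2\bigr)\,dx=(2\pi)^{d/2}(\det M)^{-1/2}\exp\bigl(\tfrac12\|s\|^2_{M^{-1}}\bigr).$$

The result follows because $\det W/\det P=1+\|a\|^2_{P^{-1}}$. ∎

### B.2 Proof of Theorem 3

Let $E_t=\|e_t\|^2_{V_{t-1}}$ and $E_t'=\|\hat\theta_t-\theta_t^\star\|^2_{W_t}$. Step 3 of the algorithm gives

$$W_t(\hat\theta_t-\theta_t^\star)=P_te_t+A_t\eta_t,$$

so $E'_t=\|P_te_t+A_t\eta_t\|^2_{W_t^{-1}}$. The quantities $P_t,e_t,A_t$ are $\mathcal F_{t-1}$-measurable. By Lemmas 2 and 3, the process

$$L_t=\exp\Bigl(\frac12\sum_{s=1}^t\bigl[E_s'-E_s+(1-\gamma)Z_s-g_s\bigr]\Bigr)$$

is a nonnegative supermartingale with $L_0=1$. By Ville's inequality, with probability at least $1-\delta$, we have $L_t\le1/\delta$ for all $t$.

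It remains to compare $E_{s+1}$ with $E'_s$. For $M,N\succ0$,

$$\|x+y\|^2_{(M+N)^{-1}}=\sup_z\bigl\{2z^\top(x+y)-z^\top(M+N)z\bigr\}\le\|x\|^2_{M^{-1}}+\|y\|^2_{N^{-1}} .$$

Taking $M=W_s^{-1}$ and $N=qI_d$ gives

$$E_{s+1}\le E_s'+\|\theta^\star_{s+1}-\theta^\star_s\|_2^2/q .$$

If $q=0$, then $E_{s+1}=E'_s$ by stationarity. Since $E_1=\|\theta_1^\star\|_2^2\le1$, we obtain

$$\sum_{s\le t}(E_s'-E_s)\ge E_t'-1-Q_t/q .$$

Substituting this into $L_t\le1/\delta$ proves the theorem. ∎

### B.3 Control of the norm of actions

**Lemma 4.** *Under the assumptions of Theorem 4, $\sum_{t\le T}g_t\le G$.*

*Proof.* We have $g_t=\log(\det W_t/\det P_t)$ and $\det W_t=\det V_t\cdot\det(I_d+qW_t)$. By Lemma 2,

$$\sum_{t\le T}g_t\le\log\det V_T+rT\log(1/\gamma)+\sum_{t\le T}\log\det(I_d+qW_t).$$

Moreover, $\operatorname{tr}V_t\le\operatorname{tr}W_t\le\operatorname{tr}V_{t-1}+1$. Hence $\operatorname{tr}V_T\le d+T$, and the AM–GM inequality gives $\log\det V_T\le d\log(1+T/d)$.

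Let $w_{t,i}$ be the eigenvalues of $W_t$. Those of $V_t$ are $w_{t,i}/(1+qw_{t,i})$, so

$$\sum_{t,i}\frac{qw_{t,i}^2}{1+qw_{t,i}}=\sum_{t\le T}(\operatorname{tr}W_t-\operatorname{tr}V_t)\le d+T\le2T .$$

We now use $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, followed by the Cauchy–Schwarz inequality:

$$\sum_{t,i}\log(1+qw_{t,i})\le\sqrt q\,\sum_{t,i}\sqrt{\frac{qw_{t,i}^2}{1+qw_{t,i}}}\le\sqrt{q\cdot dT\cdot2T}=T\sqrt{2dq}.\qquad∎$$

### B.4 Proof of Theorem 4

**First step: Upper bound for the instantaneous regret.** Every $a\in\mathcal A_t$ lies in $F_t$, so

$$|\langle a,e_t\rangle|\le\sqrt{Z_t}\,\|a\|_{V_{t-1}^{-1}}\le\alpha\|a\|^2_{V_{t-1}^{-1}}+\frac{Z_t}{4\alpha}.$$

Apply this to an optimal action and to $A_t$. Since $A_t$ maximizes the index, the regret $\rho_t$ of round $t$ satisfies

$$\rho_t\le2\alpha\|A_t\|^2_{V_{t-1}^{-1}}+\frac{Z_t}{2\alpha}.$$

We also have $\rho_t\le2\le2\alpha$, so the squared norm may be replaced by its minimum with $1$. Now use $2\min(1,x)\le3\log(1+x)$, $P_t\preceq V_{t-1}$ and $1/\alpha=\alpha(1-\gamma)$ to get

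$$\rho_t\le\alpha\Bigl(3g_t+\tfrac12(1-\gamma)Z_t\Bigr).$$

**Final step.** Sum over $t$. Bound $(1-\gamma)\sum_tZ_t$ by Theorem 3, and then $\sum_tg_t$ by Lemma 4. ∎

### B.5 Proof of Corollary 1

If $\Lambda>rT/2$, then $R_T\le2T\le3\sqrt{rT\Lambda}$.

Otherwise, $1-\gamma=\Lambda/(rT)\le1/2$, so $rT\log(1/\gamma)\le1.4\,\Lambda$. Both $T\sqrt{dq}$ and $Q_T/q$ are at most $d^{1/3}B^{2/3}T^{1/3}$. Hence $G\le3\Lambda$ and $Q_T/q\le\Lambda$. Integrating the tail bound of Theorem 4 and using $\Lambda\ge\log2$ gives

$$\mathbb E[R_T]\le\sqrt{rT/\Lambda}\,\bigl(11\Lambda+\tfrac32\bigr)\le14\sqrt{rT\Lambda}.\qquad∎$$

## C A Lower Bound for Unweighted and Sliding-Window Statistics

### C.1 Preliminary results

**Lemma 5.** *Let $W_0=I_2$, and let $s_0\sim\mathcal N(0,I_2)$ and $\xi_1,\dots,\xi_n\sim\mathcal N(0,1)$ be independent. For $i\ge1$, let $v_i\in\mathbb R^2$ be the vector whose first nonzero coordinate is positive and which satisfies*

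$$\|v_i\|_{W_{i-1}^{-1}}=1,\qquad v_i^\top W_{i-1}^{-1}s_{i-1}=0 .$$

*Set $W_i=W_{i-1}+v_iv_i^\top$ and $s_i=s_{i-1}+\xi_iv_i$. Then $(W_n,s_n)$ and $(W_n,-s_n)$ have the same law, and*

$$I_2\preceq W_n\preceq2^nI_2,\qquad\|s_n\|^2_{W_n^{-1}}=\|s_0\|_2^2+\frac12\sum_{i=1}^n\xi_i^2 .$$

*Proof.* The normalization gives $v_iv_i^\top\preceq W_{i-1}$, so $W_{i-1}\preceq W_i\preceq2W_{i-1}$. By the Sherman–Morrison formula,

$$\|s_i\|^2_{W_i^{-1}}=\|s_i\|^2_{W_{i-1}^{-1}}-\tfrac12\bigl(v_i^\top W_{i-1}^{-1}s_i\bigr)^2=\|s_{i-1}\|^2_{W_{i-1}^{-1}}+\tfrac12\xi_i^2 .$$

In particular, $s_i\ne0$ almost surely, so each $v_i$ is well defined. Negating $s_0$ and all the $\xi_i$ preserves every $v_i$ and $W_i$ and negates every $s_i$. ∎

### C.2 Proof of Theorem 2

We first treat $\ell=T$, by building a scenario and bounding (1) from below. Unless stated otherwise, $a_t^\star=a_t$. The notation $o(1)$ refers to $T\to\infty$, uniformly in $d\le T^{1/16}$.

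**First step: Setup.** Let $k$ be the largest power of two with $4k+1\le d$, so that $k\ge d/8$. Let $H$ be a $k\times k$ Hadamard matrix, with indices in $\{0,\dots,k-1\}$. Put

$$N=\lfloor T/8\rfloor,\qquad n=\lfloor\tfrac18\log_2T\rfloor,\qquad\epsilon=\frac{k\log T}{160N},\qquad\lambda_p=T^{1/4}(1+\epsilon)^p .$$

We use one coordinate vector $e_0$ and two further coordinate subspaces of dimension $2k$, called *sides*. Each side is split into $k$ planes. The parameter has coordinate $1/2$ along $e_0$. Its components on the two sides are independent and uniform on $[-h,h]^{2k}$, with $h=1/(4\sqrt k)$. Any other coordinates are zero. Thus $\|\theta^\star\|_2\le1$.

We track the Gram matrix $\sum_sa_sa_s^\top$ and the noise vector $\sum_sa_s\eta_s$. The scenario may use past noise values, since they are functions of the seed and of past rewards.

To *measure* a vector $v$ with $\|v\|_2^2\le\sqrt T$ means to play $v/\lceil\sqrt T\rceil^{1/2}$ for $\lceil\sqrt T\rceil$ rounds. This adds $vv^\top$ to the Gram matrix and $\xi v$ to the noise vector, where $\xi$ is a fresh standard Gaussian.

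**Second step: Preparing the sides.** The two sides are prepared independently, in the same way. Draw $\nu_0$ uniformly from $\{0,\dots,10N-1\}$, and write $\nu_0=p_0k+i_0$ with $0\le i_0<k$.

In each plane $j$, realize Lemma 5 at scale $\lambda_{p_0}$. That is, measure the two basis vectors and then $v_1,\dots,v_n$, all multiplied by $\sqrt{\lambda_{p_0}}$. Let $(W^j,s^j)$ be the output of the lemma. Let $W$ be the block-diagonal matrix of the $W^j$, and $s$ the concatenation of the $s^j$. The side now has Gram matrix $\lambda_{p_0}W$ and noise vector $\sqrt{\lambda_{p_0}}\,s$, and $(W,s)$ is independent of $\nu_0$.

In plane $j$, let $f_j=-s^j/\|s^j\|_{(W^j)^{-1}}$. Complete it with a vector $u_j$ into a basis that is orthonormal for $(W^j)^{-1}$, taking the first nonzero coordinate of $u_j$ positive. Define

$$z_i=\frac1{\sqrt k}\sum_jH_{ij}H_{i_0j}f_j,\qquad0\le i<k .$$

The $2k$ vectors $z_i,u_i$ are orthonormal for $W^{-1}$, so $\sum_i(z_iz_i^\top+u_iu_i^\top)=W$. Note also that $z_{i_0}=k^{-1/2}\sum_jf_j$.

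For an index $\nu=pk+i\le11N$ with $0\le i<k$, set

$$x_\nu=\sqrt{\epsilon\lambda_p}\,z_i,\qquad y_\nu=\sqrt{\epsilon\lambda_p}\,u_i,\qquad M_\nu=\lambda_p\Bigl(W+\epsilon\sum_{i'<i}(z_{i'}z_{i'}^\top+u_{i'}u_{i'}^\top)\Bigr).$$

These satisfy

$$M_{\nu+1}=M_\nu+x_\nu x_\nu^\top+y_\nu y_\nu^\top,\qquad M_\nu^{-1}x_\nu=\sqrt{\epsilon/\lambda_p}\;W^{-1}z_i .\tag{3}$$

The second identity follows from $M_\nu W^{-1}z_i=\lambda_pz_i$. Since $(1+\epsilon)^{11N/k+1}\le T^{1/8}$ and $2^n\le T^{1/8}$, we also have

$$T^{1/4}I\preceq M_\nu\preceq T^{1/2}I,\qquad\|x_\nu\|_2^2,\ \|y_\nu\|_2^2\le\epsilon\sqrt T=o(1).\tag{4}$$

Finish the preparation by measuring $x_\nu$ and $y_\nu$ for $p_0k\le\nu<\nu_0$. The Gram matrix of the side is then $M_{\nu_0}$.

By (4), all measured vectors satisfy the required norm bound. Preparing both sides takes at most $2k(n+4)\lceil\sqrt T\rceil\le T/2$ rounds. We then play $0$ until round $\lfloor T/2\rfloor$.

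**Third step: The tests.** A fair coin designates one side as *running* and the other as *frozen*. There follow $N$ tests of four rounds each, numbered $m=0,\dots,N-1$, after which we play $0$. Before test $m$, the running side is at index $\nu_0+m$, and the frozen side is still at its own initial index.

Consider a side at index $\nu$, with noise vector $S$ and parameter component $\vartheta$. Its least-squares estimate is $\hat\vartheta=\vartheta+M_\nu^{-1}S$. Let $\kappa$ be $\langle x_\nu,\hat\vartheta\rangle$ clipped to $[-\frac12,\frac12]$. The *candidate* of this side is $(x_\nu-2\kappa e_0)/\sqrt2$. In the absence of clipping, its mean reward is

$$-\langle x_\nu,M_\nu^{-1}S\rangle/\sqrt2 .\tag{5}$$

In the first round of a test, $a_t$ is the running candidate and $a_t^\star$ is the frozen candidate. With the quantities of the running side, the four actions played during the test are

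$$\frac{x_\nu-2\kappa e_0}{\sqrt2},\qquad\frac{x_\nu+2\kappa e_0}{\sqrt2},\qquad\sqrt{1-4\kappa^2}\,e_0,\qquad y_\nu .$$

These actions and the frozen candidate lie in the unit ball by (4). The four actions add $x_\nu x_\nu^\top+y_\nu y_\nu^\top+e_0e_0^\top$ to the Gram matrix. By (3), the running side moves to index $\nu+1$.

Write $\eta_1,\dots,\eta_4$ for the four noises. The noise vector increases by

$$\frac{\eta_1+\eta_2}{\sqrt2}\,x_\nu+\eta_4\,y_\nu+\Bigl(2\kappa\,\frac{\eta_2-\eta_1}{\sqrt2}+\sqrt{1-4\kappa^2}\,\eta_3\Bigr)e_0 .$$

Given the past, the three coefficients are independent standard Gaussians, whatever the value of $\kappa$. Given the coin, the following facts therefore hold before each test.

- The Gram matrix is block diagonal, with entry $m$ along $e_0$.
- The states of the two sides and the noise along $e_0$ are mutually independent.
- On each side, $\vartheta$ is independent of $(M_\nu,x_\nu,S)$.
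- On each side, $S=\sqrt{\lambda_{p_0}}\,s+S'$, where $S'\sim\mathcal N(0,M_\nu-\lambda_{p_0}W)$ given $(\nu_0,W,s)$.

Lemma 5 gives $\mathbb E\|s\|^2_{W^{-1}}=k(2+n/2)$. With the last fact, this yields

$$\mathbb E\|S\|^2_{M_\nu^{-1}}\le k(4+n/2).\tag{6}$$

**Fourth step: The policy cannot identify the frozen side.** Fix a test $m$, and write $O=(M_\nu,x_\nu,\hat\vartheta)$ for each side. The input of the policy, including the pair of candidates, is a function of these two triples and of the noise along $e_0$.

We first compare the laws of $(M_\nu,x_\nu)$ on the two sides. By Lemma 5 and the independence of the planes, the signs $H_{i_0j}$ do not affect the joint law of $(W,(z_i),(u_i))$. The law of $(M_\nu,x_\nu)$ given $\nu_0$ thus depends only on $\nu$. The index is uniform on $\{0,\dots,10N-1\}$ for the frozen side, and uniform on the translate of this set by $m$ for the running side. The two laws are therefore at total variation distance at most $m/(10N)\le1/10$.

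Next, given $(M_\nu,x_\nu,S)$, the estimate $\hat\vartheta$ is uniform on the cube $[-h,h]^{2k}$ translated by $M_\nu^{-1}S$. By (4), its distance to the uniform law on the original cube is at most

$$\frac{\|M_\nu^{-1}S\|_1}{2h}\le3k\,T^{-1/8}\,\|S\|_{M_\nu^{-1}} .$$

By (6) and $k\le T^{1/16}$, the expectation of this bound is $o(1)$. Hence the running and frozen triples have laws at distance at most $1/10+o(1)$.

Changing the coin exchanges the laws of two independent triples. The two resulting laws of the policy's input are thus at distance at most $1/5+o(1)\le1/4$. The candidates are distinct, so selecting the frozen one amounts to guessing the coin correctly. This has probability at most $5/8$. At the first round $t$ of the test,

$$\mathbb P(\mathcal M_t)\ge3/8 .\tag{7}$$

**Fifth step: The frozen candidate is better.** By (3), $\|x_\nu\|^2_{M_\nu^{-1}}=\epsilon$, so

$$|\langle x_\nu,\hat\vartheta\rangle|\le\|x_\nu\|_2+\sqrt\epsilon\,\|S\|_{M_\nu^{-1}} .$$

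By (4), (6) and Markov's inequality, clipping has probability $o(1)$. From (3) and the decomposition of $S$,

$$\langle x_\nu,M_\nu^{-1}S\rangle=\sqrt\epsilon\;Y,\qquad Y=\sqrt{\lambda_{p_0}/\lambda_p}\;z_i^\top W^{-1}s+\zeta,$$

where $\zeta\sim\mathcal N(0,1-\lambda_{p_0}/\lambda_p)$ given $(\nu_0,W,s)$.

On the frozen side, $p=p_0$, $i=i_0$ and $\zeta=0$. Lemma 5 and the Cauchy–Schwarz inequality give

$$-Y=\frac1{\sqrt k}\sum_j\|s^j\|_{(W^j)^{-1}}\ge\frac1{\sqrt{2kn}}\sum|\xi| ,$$

where the last sum runs over the $kn$ independent variables $\xi$ of that side's copies of Lemma 5. Since $\mathbb E|\xi|/\sqrt2=1/\sqrt\pi>1/2$, Chebyshev's inequality shows that $-Y\ge\frac12\sqrt{kn}$ with probability $1-o(1)$.

On the running side, suppose that $m\ge N/2$. Then $p-p_0\ge N/(2k)-1$, so $\lambda_{p_0}/\lambda_p\le2T^{-1/640}$. Since $|z_i^\top W^{-1}s|\le\|s\|_{W^{-1}}$,

$$\mathbb E[Y^2]\le2T^{-1/640}\,k(2+n/2)+1=o(kn).$$

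Hence $|Y|\le\frac14\sqrt{kn}$ with probability $1-o(1)$.

Combine these bounds with (5) and (7). For $T\ge T_0$ and every test with $m\ge N/2$, with probability at least $1/4$, the event $\mathcal M_t$ occurs and

$$\langle a_t^\star-a_t,\theta^\star\rangle\ge\frac{\sqrt{\epsilon kn}}{4\sqrt2}.$$

The sum (1) is therefore at least

$$\Bigl\lfloor\frac N2\Bigr\rfloor\frac{\sqrt{\epsilon kn}}{16\sqrt2}\ge c\,d\sqrt T\log T .$$

Lemma 1 proves the theorem for $\ell=T$.

**Final step: Sliding windows.** For $\ell\le T$, run the scenario above with horizon $\ell$, play $0$ for $\ell$ rounds, and repeat. Keep the same parameter and draw all other randomness afresh. The horizon contains $\lfloor(T+\ell)/(2\ell)\rfloor\ge T/(3\ell)$ complete copies.

Within each copy, the window statistics equal the unweighted statistics of that copy. Each copy also has the same joint law with the parameter as the original scenario. Each therefore contributes at least $c\,d\sqrt\ell\log\ell$ to (1), and Lemma 1 completes the proof. ∎
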